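\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\overline{\Delta}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\len}{\mathrm{len}}

\title{Limits of Bounded Periodic Routes for Age of Information Minimization in UAV Grid Patrols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single unmanned aerial vehicle (UAV) that patrols a graph at unit speed, turning only at nodes, to minimize the time-average Age of Information (AoI) over the edges. Wang and Xu obtained an approximation ratio of 2 with routes that traverse each edge at most twice per period, and proposed studying more general policies. We determine, up to logarithmic factors, how closely bounded routes can approach the optimal policy. With at most $k$ traversals of each edge per period, the worst-case ratio over connected simple graphs with arbitrary positive edge lengths is $1+O(k^{-1/2})$ and $1+\Omega(k^{-1/2}\log^{-5}k)$. If instead the period is at most $K$ times the total edge length, the ratio is $1+O(K^{-1})$ and $1+\Omega(K^{-1}\log^{-6}K)$. Thus a ratio of $1+\varepsilon$ is always attainable with $O(1/\varepsilon)$ traversals of an average point, yet it can require $\varepsilon^{-2+o(1)}$ traversals of one edge. The upper bounds are existence results. The lower bounds come from explicit graphs and apply to every algorithm, whatever its running time.
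\end{abstract}

\section{Introduction}

A UAV that inspects power lines, roads or pipelines must return to every part of the network again and again, since a fault can appear anywhere at any time. The usual flight plan is a closed route that is repeated indefinitely. A short route with few repeated edges is easier to compute, store and verify than a long one, so it is important to know what such simplicity costs.

The Age of Information (AoI) of a location is the time since it was last inspected. Wang and Xu \cite{WX} introduced the problem of minimizing the time-average AoI integrated over all edges of a graph. They proved that every policy has AoI at least $L^2/2$, where $L$ is the total edge length. They then studied the set $\mathcal F_1$ of routes that traverse each edge once or twice per period, and gave two polynomial-time schemes in $\mathcal F_1$ with approximation ratio 2. They named policies beyond $\mathcal F_1$ as a direction for future research.

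In this work, we ask how far that direction leads. There are two natural ways to enlarge $\mathcal F_1$. One allows $k$ traversals of each edge per period, and the other allows any period up to $KL$. For each, we compare the best permitted route with the best policy, periodic or not. The worst-case ratio limits every scheme that outputs such routes. To our knowledge, the factor 2 of \cite{WX} is the best published upper bound for either ratio, and no nontrivial lower bound has been published.

Earlier studies of periodic schedules mainly concern discrete items or nodes. Ammar and Wong \cite{AW85,AW87} gave a convex relaxation for broadcast scheduling and proved that a periodic optimum exists. Anily et al.\ \cite{AGH} proved the existence of a cyclic optimum for maintenance scheduling. Kenyon et al.\ \cite{KSY} constructed $(1+\varepsilon)$-optimal broadcast schedules of period $O(n^2/\varepsilon)$ for $n$ unit-length messages with bounded costs. For the maximum weighted latency of $n$ nodes, Alamdari et al.\ \cite{AFS} showed that optimal walks have no polynomial size bound, while $O(n^2)$ steps suffice for a constant ratio. Mallya et al.\ \cite{Mallya} and Wang et al.\ \cite{Wang26} showed that periodic multi-robot patrols approximate optimal node latencies arbitrarily well.

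Lower bounds for edge patrols face an additional difficulty. In node models, the importance of a site and the cost of reaching it can be chosen separately. Here both are given by length, and every edge added to constrain the UAV must itself be patrolled. Our contributions are as follows.

\begin{itemize}
\item \emph{(Bounded number of traversals):} Over connected simple graphs with arbitrary positive lengths, the worst-case ratio for $k$ traversals per edge is $1+k^{-1/2+o(1)}$ (Theorem~\ref{thm:tr}). In particular, no fixed $k$ gives ratios arbitrarily close to 1.
\item \emph{(Bounded period):} Over the same graphs, the worst-case ratio for period at most $KL$ is $1+K^{-1+o(1)}$ (Theorem~\ref{thm:len}). The two restrictions therefore have different exponents.
\item \emph{(Graphs with rigid near-optimal routes):} We construct graphs on which every nearly optimal route has a long period and also uses one very short edge at a high rate (Lemmas~\ref{lem:short} and~\ref{lem:link}). The second property arises because the AoI objective forces a net one-way flow through an undirected graph. The two requirements multiply, which produces the exponent $1/2$.
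\end{itemize}

Section~\ref{sec:model} states the problem and gives preliminary results. Section~\ref{sec:bounds} presents the construction and the bounds on the AoI. Section~\ref{sec:ratios} derives the approximation ratios, and Section~\ref{sec:end} concludes.

\section{The AoI-Minimization Problem}\label{sec:model}

We use the model of \cite{WX}. Let $\G=(V,E)$ be a connected simple graph with edge lengths $l(e)>0$ and total length $L>0$. A policy $\psi$ is an infinite walk that starts at a node at time 0. The UAV follows it at unit speed, without halting or turning inside an edge. For a point $x$ on an edge, $\Delta(x,t)$ is the time since $x$ was last visited, with $\Delta(x,0)=0$. We define
\[
\A(\psi)=\liminf_{S\to\infty}\frac1S\int_0^S\!\int_{\G}\Delta(x,t)\,dx\,dt,
\qquad \OPT=\inf_\psi\A(\psi).
\]

A \emph{route} $R$ is a closed walk that traverses every edge. We regard it as repeated over the whole time axis. We write $n_e$ for the number of traversals of $e$ per period and $T=\sum_e l(e)n_e$ for the period. A \emph{doubled route} traverses every edge exactly twice. By \cite[Lemma 1 and the proof of Theorem 1]{WX}, doubled routes exist, and each doubled route $R$ satisfies
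\begin{equation}\label{eq:WX}
\tfrac12L^2\le\OPT\le\A(R)\le L^2 .
\end{equation}

\begin{defn}
For an integer $k\ge2$, let $\OPT^{\tr}_k$ be the least AoI of a route with $n_e\le k$ for all $e$. For a real $K\ge2$, let $\OPT^{\len}_K$ be the least AoI of a route with $T\le KL$. The worst-case ratios are
\[
\rho^{\tr}(k)=\sup_{\G}\frac{\OPT^{\tr}_k}{\OPT},\qquad
\rho^{\len}(K)=\sup_{\G}\frac{\OPT^{\len}_K}{\OPT},
\]
where $\G$ ranges over connected simple graphs with positive edge lengths.
\end{defn}

Both ratios are at most 2 by \eqref{eq:WX}, and $k=2$ corresponds to $\mathcal F_1$.

A \emph{gap} of a point is the time interval between two successive visits to it, or the length of that interval. Throughout, sums over gaps and other recurring events are taken over one period. For every route,
\begin{equation}\label{eq:gaps}
T\A(R)=\frac12\int_{\G}\ \sum_{g\text{ gap of }x}g^2\,dx .
\end{equation}
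We say that an edge is \emph{crossed} when its midpoint is visited. The gaps of an edge are those of its midpoint. Put
\[
Q=\sum_{e\in E}l(e)\sum_{g\text{ gap of }e}g^2 .
\]
Consider two successive traversals of $e$ with gap $g$. If their directions agree, they contribute $\frac12l(e)g^2$ to \eqref{eq:gaps}. Otherwise the point at signed distance $z$ from the midpoint has gap $g+2z$, and they contribute $\frac12l(e)g^2+\frac16l(e)^3$. These are the formulas in \cite[Algorithm 1]{WX}, and they give
\begin{equation}\label{eq:Q}
\frac{Q}{2T}\le\A(R)\le\frac{Q}{2T}+\frac16\max_e l(e)^2 .
\end{equation}

Our examples are easier to describe as \emph{generalized graphs}, which may have parallel edges and edges of length zero. A traversal of a zero-length edge takes no time but counts towards $n_e$. Equations \eqref{eq:gaps} and \eqref{eq:Q} still hold for routes. So does the bound $L^2$ for doubled routes, since their gaps are at most $2L$. The next two lemmas show that generalized graphs can be used for lower bounds.

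\begin{lem}\label{lem:pause}
Let $R'$ be obtained from a route $R$ of a generalized graph by inserting pauses at nodes, the same in every period. Then $\A(R')\ge\min\{\A(R),L^2\}$.
\end{lem}
\begin{proof}
Suppose that pauses of lengths $P_i$, with sum $P$, are inserted at times $t_i$ of $R$. For a point $x$ other than a node, let $g_i(x)$ be its gap under $R$ that contains $t_i$. This is the time since the last visit plus the time until the next visit. Each of these two terms exceeds $u$ on a set of length at least $L-u$, so each has integral at least $L^2/2$. By \eqref{eq:gaps} and $(g+z)^2\ge g^2+2gz$,
\[
(T+P)\A(R')\ge T\A(R)+\sum_iP_i\int_{\G}g_i(x)\,dx\ge T\A(R)+PL^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:simple}
For every generalized graph $\G$ and every route $R^*$ of $\G$,
\[
\rho^{\tr}(k)\ge\frac{\OPT^{\tr}_k(\G)}{\A(R^*)},\qquad
\rho^{\len}(K)\ge\frac{\OPT^{\len}_{2K}(\G)}{\A(R^*)} .
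\]
\end{lem}
\begin{proof}
Replace each edge $e$ by a path of two edges. One is an auxiliary edge of length $\eta>0$. The other is a main edge, of length $l(e)$ if $l(e)>0$ and of length $\eta$ otherwise. The resulting graph $\G_\eta$ is simple, and its total length is at most $2L$ for small $\eta$.

Contracting the auxiliary edges turns a route of $\G_\eta$ into a route of $\G$ with pauses, which account for the added lengths. The counts of the main edges and the ages of the interior points of the original edges are unchanged. Removing the pauses does not lengthen the period. Doubled routes satisfy both restrictions and have AoI at most $L^2$, so Lemma~\ref{lem:pause} gives
\[
\OPT^{\tr}_k(\G_\eta)\ge\OPT^{\tr}_k(\G),\qquad
\OPT^{\len}_K(\G_\eta)\ge\OPT^{\len}_{2K}(\G).
\]
Finally, $R^*$ lifts to a route of $\G_\eta$ whose AoI tends to $\A(R^*)$ as $\eta\to0$, by \eqref{eq:gaps}.
\end{proof}

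\begin{example}\label{ex:triple}
Take $M$ disjoint triples of parallel unit edges, and join one end of each triple to a common hub by a zero-length bridge. If $n_e\le3$ for all $e$, each bridge is traversed exactly twice. Each triple is then served in one stretch, which lasts between 4 and 9 time units. Hence $T\ge4M$ and
\[
\A(R)\ge 3M\,\frac{(T-9)^2}{2T}\ge6M^2-27M .
\]
Alternatively, the UAV can serve the triples in turn, using only two edges each time, in the order $(0,1),(2,0),(1,2)$. The period is $6M$, and each unit edge has gaps $2M+1$ and $4M-1$. By \eqref{eq:Q}, the AoI is at most $5M^2$. Lemma~\ref{lem:simple} gives $\rho^{\tr}(2)\ge\rho^{\tr}(3)\ge6/5$.
\end{example}

The example shows that an odd set of parallel edges rewards frequent returns and cyclic use. Our main construction exploits both effects.

\section{Bounds on the AoI of Periodic Routes}\label{sec:bounds}

We describe the graph in Section~\ref{sub:graph} and bound the AoI of all its routes in Section~\ref{sub:all}. Sections~\ref{sub:short} and~\ref{sub:link} apply this bound to restricted routes. Section~\ref{sub:upper} gives upper bounds for arbitrary graphs.

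\subsection{The Graph $\G(M,m)$ and a Reference Route}\label{sub:graph}

Fix integers $M\ge1000$ and $m\ge7$. Define $\delta$, $b$ and $w$ by
\[
\delta=\frac1{3M},\qquad w=256m^3b,\qquad 2(m+3)b+2w=\delta .
\]

A \emph{gadget} consists of a tree and a chain, both attached to a node $a_0$. Its edges form $m+4$ \emph{layers}.
\begin{itemize}
\item The tree has three layers. Three edges, the \emph{gates} $0,1,2$, leave $a_0$. There are six \emph{ports} $0,\dots,5$, and port $c$ is an edge attached to the outer end of gate $c\bmod3$. There are twelve \emph{leaf edges} $0,\dots,11$, and leaf edge $s$ is attached to the outer end of port $s\bmod6$. Its other end is \emph{terminal} $s$.
\item The chain has nodes $a_0,a_1,\dots,a_{m+1}$. For $1\le q\le m$, the layer called \emph{counter $q$} consists of $2q$ parallel edges between $a_{q-1}$ and $a_q$. The last layer, the \emph{clock}, consists of $4m+1$ parallel edges between $a_m$ and $a_{m+1}$.
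\end{itemize}
Clock edges have length $w$. All other layers are called \emph{light}, and their edges have length $b$. The direction from the terminals towards $a_{m+1}$ is \emph{inward}. The edges of every layer $B$ are numbered modulo $|B|$.

The generalized graph $\G(M,m)$ has $3M$ gadgets $(i,j)$, in rows $i\in\{1,2,3\}$ and columns $j\in\mathbb Z_M$. It also has two nodes $h,h'$ joined by a zero-length edge, the \emph{link}. For each column $j$ and each even $s\in\{0,2,\dots,10\}$, put $j_s=j$ if $s<6$ and $j_s=j+1$ otherwise. We identify
\begin{align*}
h&=\text{terminal $s$ of }(1,j_s),\\
\text{terminal $s+1$ of }(1,j_s)&=\text{terminal $s$ of }(2,j),\\
\text{terminal $s+1$ of }(2,j)&=\text{terminal $s$ of }(3,j_s),\\
\text{terminal $s+1$ of }(3,j_s)&=h'.
\end{align*}
Every terminal of row 2 now has degree two. A gadget has length at most $(4m+2)w\le(2m+1)\delta$, and $\delta\le513m^3b$. Hence
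\begin{equation}\label{eq:size}
L\le3m,\qquad b\ge\frac1{1600\,Mm^3}.
\end{equation}

Cut a route whenever it reaches a terminal. Each piece is either a traversal of the link or a walk inside one gadget. We refer to a piece of the second kind as a \emph{call} at that gadget. A call is \emph{regular} if it crosses each layer exactly twice. A regular call goes straight to $a_{m+1}$ and straight back, and it lasts $\delta$.

We now define the \emph{reference route} $R^*$. For $n\in\mathbb Z$, call number $n$ at any gadget is regular, and in every layer it uses edge $2n$ inward and edge $2n+1$ outward. With $s=2n\bmod12$, \emph{trip} $(n,j)$ starts at $h$, makes call number $n$ at $(1,j_s)$, $(2,j)$ and $(3,j_s)$, and returns to $h$ by the link. It lasts $3\delta=1/M$.

Choose a bijection $\mu:\mathbb Z_M\to\{0,\dots,M-1\}$ with $|\mu(j+1)-\mu(j)|\le2$ for all $j$, such as $0,2,4,\dots,5,3,1$. Trip $(n,j)$ starts at time $n+\mu(j)/M$. The trips fill the time axis and form a periodic walk that uses every edge. At every gadget,
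\begin{equation}\label{eq:jitter}
\text{calls $n$ and $n+u$ start $u$ time units apart, up to an error of $2/M$.}
\end{equation}

The parts of the graph have the following roles. The clock makes a good route call at its gadget once per time unit. The counters make the number of calls per period divisible by $1,\dots,m$. The gates give each call a preferred direction. The connections between rows make these directions agree across all columns, and the resulting net flow must return through the link.

\subsection{Lower Bound of AoI for All Routes}\label{sub:all}

Fix any route of $\G(M,m)$. We assign to each layer $B$ a number $Z_B\ge0$ that measures its deviation from evenly timed cyclic use. If $|B|$ is even, let
\[
Z_B=\sum_{e\in B}\ \sum_{g\text{ gap of }e}\bigl(g-|B|/2\bigr)^2 .
\]

If $|B|=2r+1$, then $B$ is a gate layer or a clock. It is an edge cut of the graph, so its inward crossing times $\alpha_i$ and outward crossing times $\beta_i$ alternate: $\alpha_i<\beta_i<\alpha_{i+1}$. Let $\sigma$ be the time between the two crossings of $B$ in a regular call. Thus $\sigma=\delta-5b$ for gates and $\sigma=w$ for clocks. Put $p=r+\sigma$, $p'=r+1-\sigma$, and
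\[
x_i=\beta_{i+r}-\alpha_i-p,\qquad y_i=\alpha_{i+r+1}-\beta_i-p' .
\]
Considering the crossings before time $t$, define
\[
D_B(t)=\bigl(\text{sum of the $|B|$ latest crossing times of $B$}\bigr)
-\sum_{e\in B}\bigl(\text{latest crossing time of $e$}\bigr).
\]
The second sum involves $|B|$ distinct crossings, so $D_B(t)\ge0$. Equality holds at all times if the edges are used cyclically. Let
\[
Z_B=\sum_i(x_i^2+y_i^2)+2\int_0^TD_B(t)\,dt .
\]

The inward crossing times of a gadget's clock are its \emph{ticks}. We write $1+\xi_i$ for the length of the interval between its ticks $i$ and $i+1$. For a gadget $\Gamma$ with $I_\Gamma$ irregular calls per period, define
\[
Y_\Gamma=I_\Gamma+\sum_{B\text{ light layer of }\Gamma}Z_B+64m^3\sum_i\xi_i^2,
\qquad Y=\sum_\Gamma Y_\Gamma .
\]

The next lemma shows that every deviation counted by $Y$ increases the AoI. Its proof puts a price on time and completes squares, in the spirit of the relaxations for broadcast scheduling \cite{AW85,KSY}.

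\begin{lem}[Lower bound]\label{lem:cert}
There is a number $\Lambda$, depending only on $M$ and $m$, such that
\[
\A(R)\ge\Lambda+\frac{bY}{2T}\quad\text{for every route $R$},
\qquad\text{and}\qquad \A(R^*)\le\Lambda+\frac3{M^2}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: An identity for each layer.}
Let $l_B$ be the length of an edge of $B$, let $n_B=\sum_{e\in B}n_e$, and let $Q_B$ be the sum of the squared gaps of the edges of $B$. The gaps of each edge sum to $T$. For even $|B|$, expanding $Z_B$ therefore gives
\begin{equation}\label{eq:even}
Q_B=|B|^2T-\tfrac14|B|^2n_B+Z_B .
\end{equation}

Now let $|B|=2r+1$. The number $Q_B$ is twice the integral, over a period, of the sum of the ages of the midpoints of $B$. At time $t$, this sum equals $D_B(t)$ plus the times elapsed since the $|B|$ latest crossings. A crossing stays among the $|B|$ latest until the $|B|$-th crossing after it. Hence
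\[
Q_B=\sum_i(p+x_i)^2+\sum_i(p'+y_i)^2+2\int_0^TD_B(t)\,dt .
\]
The time spent beyond the midpoints of $B$ is
\[
S_B=\sum_i(\beta_i-\alpha_i)=\tfrac12l_Bn_B+\sum_{B'\text{ inward of }B}l_{B'}n_{B'},
\]
where $B'$ ranges over layers of the same gadget. We have $\sum_i(p+x_i)=rT+S_B$ and $\sum_i(p'+y_i)=(r+1)T-S_B$, and each sum has $n_B/2$ terms. Using $(p+x)^2=2p(p+x)-p^2+x^2$, we obtain
\begin{equation}\label{eq:odd}
Q_B=2\bigl(pr+p'(r+1)\bigr)T-\Bigl(\tfrac14|B|^2+(\tfrac12-\sigma)^2\Bigr)n_B-2(1-2\sigma)S_B+Z_B .
\end{equation}
Multiply \eqref{eq:even} and \eqref{eq:odd} by $l_B$, substitute for $S_B$, and sum over all layers. This gives
\[
Q=c_0T-\sum_B\kappa_Bl_Bn_B+\sum_Bl_BZ_B .
\]
Here $c_0$ and the $\kappa_B$ do not depend on the route, and corresponding layers of different gadgets have the same $\kappa_B$. Moreover,
\[
0\le\kappa_B-\tfrac14|B|^2\le\tfrac14+w+2b\le1 .
\]

\emph{Step 2: Prices.}
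Let $\lambda=\delta^{-1}\sum_B2l_B\kappa_B$, summed over the layers of one gadget. This is a weighted average of the $\kappa_B$ in which the clock has weight at least $1/2$. Thus
\[
2m^2+1\le\tfrac18(4m+1)^2\le\lambda\le\tfrac14(4m+1)^2+1\le5m^2 .
\]
Give each traversal of an edge of $B$ the \emph{price} $\pi_B=(\lambda-\kappa_B)l_B$, and put $\Lambda=(c_0-\lambda)/2$. Since $T=\sum_Bl_Bn_B$,
\begin{equation}\label{eq:identity}
Q=2\Lambda T+\sum_B\pi_Bn_B+\sum_Bl_BZ_B .
\end{equation}
A light layer has at most $2m$ edges, so its price satisfies $m^2b\le\pi_B\le5m^2b$. By the choice of $\lambda$, a regular call has total price zero. Its light traversals have total price $\Pi$, where
\[
0<\Pi\le10(m+3)m^2b\le15m^3b ,
\]
so a pair of clock traversals has price $-\Pi$.

\emph{Step 3: The reference route.}
Under $R^*$, all calls are regular and all $D_B$ vanish. By \eqref{eq:jitter}, each $Z_B$ is a sum of $n_B$ squares, each at most $4/M^2$. Hence $Q\le2\Lambda T+4T/M^2$, and \eqref{eq:Q} gives the second claim.

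\emph{Step 4: Arbitrary routes.}
An inward clock traversal is always followed at once by an outward one. For a clock $B$ we thus have $\beta_i=\alpha_i+w$, which gives $y_i-x_i=\xi_{i+r}$. Therefore $wZ_B\ge\frac w2\sum_i\xi_i^2$. Half of this bound equals $64m^3b\sum_i\xi_i^2$, the last term of $bY_\Gamma$. We use the other half to give each tick interval a \emph{credit} $\frac w4\xi_i^2$.

By \eqref{eq:Q} and \eqref{eq:identity}, it suffices to prove the following for each irregular call: its price, plus the credits of the tick intervals contained in it, is at least $b$. This is clear for a call without ticks, because all its traversals are light.

Consider a call with $u\ge1$ ticks. Its parts before the first and after the last clock traversal each cross every light layer. Their total price is at least $\Pi$, which pays for one pair of clock traversals. If $u=1$ and the call is irregular, these parts contain a further light traversal, of price at least $b$.

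If $u\ge2$, assign the other $u-1$ pairs to the $u-1$ tick intervals in the call. An interval of length at most $1/2$ has credit at least $w/16$. A longer interval contains light traversals of total length at least $1/2-2w\ge1/4$, whose price is at least $m^2/4\ge w/16$. Since $w/16=16m^3b\ge\Pi+b$, each interval pays for its pair with a surplus of at least $b$.
\end{proof}

\subsection{Lower Bound for Short Routes}\label{sub:short}

We force a long period by the familiar device of combining several small moduli. We use Nair's inequality \cite{Nair}, which states that $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$.

\begin{lem}\label{lem:short}
Every route of $\G(M,m)$ with $T<2^{m-1}$ has $Y\ge3M/4$.
\end{lem}
\begin{proof}
We show that $Y_\Gamma\ge1/4$ for each gadget $\Gamma$. Suppose not. Then all calls at $\Gamma$ are regular, and $|\xi_i|\le1/(16m)$ for all $i$. If there are $N$ calls per period, then $T=\sum_i(1+\xi_i)\ge N/2$. Hence $1\le N<2^m$, and some $q\le m$ does not divide $N$.

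Number the calls at $\Gamma$ consecutively and fix an edge of counter $q$. Between successive crossings of this edge, the call number increases by an integer $u\ge0$. These increments sum to $N$, so one of them differs from $q$. Let $g$ be the corresponding gap. Every crossing is within $\delta$ of the tick of its call. Consequently,
\begin{align*}
u\le q-1&\implies g\le(q-1)\bigl(1+\tfrac1{16m}\bigr)+2\delta\le q-\tfrac12,\\
u\ge q+1&\implies g\ge(q+1)\bigl(1-\tfrac1{16m}\bigr)-2\delta\ge q+\tfrac12 .
\end{align*}
In both cases counter $q$ has $Z_B\ge1/4$, a contradiction.
\end{proof}

\subsection{Lower Bound for Routes That Rarely Use the Link}\label{sub:link}

The reference route uses the link $M$ times per time unit. The next lemma shows that no nearly optimal route can use it much less often.

\begin{lem}\label{lem:link}
Every route of $\G(M,m)$ with $Y\le10^{-9}T$ traverses the link at least $MT/10$ times per period.
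\end{lem}
\begin{proof}
Put $\gamma=10^{-3}$, so that $6b\le\delta\le\gamma$.

\emph{Step 1: Good windows.}
Call a time $t$ \emph{good} if the window $W=[t,t+50]$ has the following properties.
\begin{enumerate}
\item[(a)] No irregular call begins or ends in $W$.
\item[(b)] Every tick interval, port gap and leaf-edge gap that meets $W$ has length within $\gamma$ of $1$, $3$ and $6$, respectively.
\item[(c)] The sum of $\int_WD_B$ over all gate layers $B$ is at most $\gamma$.
\end{enumerate}
We bound the measure of the other times, modulo $T$. Condition (a) excludes at most $100\sum_\Gamma I_\Gamma$. An interval of length $g$ that misses its target $g_0\le6$ by more than $\gamma$ excludes at most
\[
g+50\le|g-g_0|+56\le57\gamma^{-2}(g-g_0)^2 .
\]
By Markov's inequality, (c) excludes at most $25\gamma^{-1}\sum_BZ_B$, summed over the gate layers. The total is at most $10^8Y\le T/2$. Hence the good times have measure at least $T/2$ per period.

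Fix a good $t$ and put $J=[t+10,t+40]$. We will show that the link is traversed at least $6M$ times during $J$. By (b), every gadget has ticks in $W$, so no call contains $W$. By (a), every call that meets $W$ is therefore regular. Successive such calls at one gadget start one time unit apart, up to an error of $\gamma$.

\emph{Step 2: Early and late ports.}
Fix a gadget of row 2 and number its calls consecutively. In this step we consider its calls that meet $[t+5,t+45]$. Write $\alpha_n<\beta_n$ for the gate crossings of call $n$.

Each call uses two different gates. Otherwise, throughout $(\beta_n,\alpha_{n+1})$, the time $\alpha_n$ is not the latest crossing time of any gate. The three latest crossing times of the individual gates then sum to at most $\beta_n+\beta_{n-1}+\alpha_{n-1}$. This gives $D_B\ge\alpha_n-\alpha_{n-1}\ge1/2$ on an interval of length at least $1/2$, contrary to (c).

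By (b), no port is crossed twice in three consecutive calls. These calls contain six port crossings, so they use every port exactly once. Thus each port is used in the calls of one residue class modulo 3. The two ports of a gate have different classes, which can be written as $n$ and $n+1$ modulo 3 in exactly one way. We call the first port \emph{early} and the second \emph{late}.

Each call omits one gate, and each gate is omitted once in any three consecutive calls. So call $n$ uses the gate omitted in call $n-1$, through its early port, and the gate omitted in call $n+1$, through its late port. We say that the call is \emph{forward} if it enters by the early port, and \emph{backward} otherwise.

\emph{Step 3: Few calls are backward.}
Suppose that call $n$ meets $J$ and is backward. It enters by a gate that was also used in call $n-1$. During $(\alpha_n,\beta_n)$, the latest crossing times of the three gates therefore sum to at most $\alpha_n+\beta_{n-1}+\beta_{n-2}$. Hence
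\[
D_B\ge\alpha_{n-1}-\beta_{n-2}\ge\tfrac12
\]
on an interval of length $\delta-5b\ge\delta/2$. By (c), at most $4\gamma/\delta=12\gamma M$ backward calls in all of row 2 meet $J$.

\emph{Step 4: All columns have the same early ports.}
For $c\in\{0,\dots,5\}$, choose a time $\phi_j(c)\in W$ at which port $c$ of gadget $(2,j)$ is crossed. Write $\|z\|$ for the distance from $z$ to $3\mathbb Z$. By (b), any two crossing times $\tau,\tau'\in W$ of the same port, in any row, satisfy $\|\tau-\tau'\|\le17\gamma$.

Consider leaf edge $c+6$ of $(2,j)$ and leaf edge $c$ of $(2,j+1)$. By construction, they meet the two leaf edges of a single port $e$. This is port $c+1$ of $(1,j+1)$ if $c$ is even, and port $c-1$ of $(3,j+1)$ if $c$ is odd. By (b), both leaf edges are crossed during $J$.

At such a crossing, the UAV does not turn around at the terminal, since that would create a leaf-edge gap of length $b$. The calls on both sides of the terminal are regular. So the UAV traverses port $c$, two leaf edges and $e$ consecutively, in this order or its reverse. In each of the two columns, some crossing of port $c$ in $W$ is thus $3b$ away from a crossing of $e$ in $W$. It follows that
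\begin{equation}\label{eq:lock}
\|\phi_{j+1}(c)-\phi_j(c)\|\le3\cdot17\gamma+6b\le52\gamma .
\end{equation}

Let $c'$ be the other port of the gate of $c$, and put $d_j=\phi_j(c')-\phi_j(c)$. If $c$ is early in $(2,j)$, then $c$ and $c'$ are used in successive calls, and
\[
\|d_j-1\|\le2\cdot17\gamma+\gamma+\delta\le36\gamma .
\]
If $c$ is late, then $\|d_j+1\|\le36\gamma$ in the same way. By \eqref{eq:lock}, $\|d_{j+1}-d_j\|\le104\gamma$. If $c$ were early in one of two adjacent columns and late in the other, we would get $1=\|2\|\le176\gamma$, which is false. Hence each port number is early throughout row 2 or late throughout row 2.

\emph{Step 5: The flow returns through the link.}
Let $U$ consist of the nodes of row 3, including $h'$, and the outer ends of ports $1,3,5$ in row 2. The edges leaving $U$ are exactly these $3M$ ports and the link. During $J$, the numbers of crossings into and out of $U$ differ by at most one.

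By (b), each of these ports is crossed between 9 and 11 times during $J$. In a forward call, such a port is crossed out of $U$ if it is early and into $U$ if it is late. At least two of the numbers $1,3,5$ have the same type. If all calls were forward, Step 4 would therefore give a net flow through the ports of absolute value at least $(9+9-11)M=7M$.

A backward call has two port crossings, so it changes this net flow by at most 4. By Step 3, the link is traversed at least $7M-48\gamma M-1\ge6M$ times during $J$.

Finally, let $n_{\rm link}$ be the number of link traversals per period. The number of link traversals in $[t+10,t+40]$, integrated over one period of $t$, equals $30\,n_{\rm link}$. Hence $30\,n_{\rm link}\ge6M\cdot T/2$.
\end{proof}

\subsection{Upper Bounds of AoI}\label{sub:upper}

We now return to an arbitrary connected simple graph with positive lengths. To obtain a short route, we cut a block out of a good policy and close it with a sweep of the whole graph. Kenyon et al.\ \cite{KSY} used this idea for broadcast schedules.

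\begin{lem}\label{lem:cut}
For every $K>4$, we have $\OPT^{\len}_K\le\bigl(1+\frac{56}{K-4}\bigr)\OPT$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

A short route may still traverse a short edge very often. We remove such repetitions by applying the usual parity reduction for postman tours within small time intervals.

\begin{lem}\label{lem:thin}
For every route $R$ with period $T$ and every integer $n\ge1$, we have $\OPT^{\tr}_{3n}\le\A(R)+2LT/n$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\section{Approximation Ratios of Bounded Routes}\label{sec:ratios}

We combine the preceding bounds, first for the period and then for the number of traversals. By Lemma~\ref{lem:cert}, every route $R$ of $\G(M,m)$ satisfies
\begin{equation}\label{eq:loss}
\A(R)-\A(R^*)\ge\frac{bY}{2T}-\frac3{M^2}.
\end{equation}

\subsection{Routes with a Bounded Period}

\begin{thm}\label{thm:len}
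There is an absolute constant $c>0$ such that, for all sufficiently large $K$,
\[
1+\frac{c}{K\log^6K}\le\rho^{\len}(K)\le1+\frac{60}{K}.
\]
The upper bound holds for every $K\ge2$.
\end{thm}
\begin{proof}
The upper bound follows from \eqref{eq:WX} for $K\le60$ and from Lemma~\ref{lem:cut} for $K\ge60$.

For the lower bound, take $M=\lceil K\rceil$ and $m=\lceil2\log_2K\rceil$. For large $K$, a route of $\G(M,m)$ with $T\le2KL$ has $T\le6mK<2^{m-1}$. Lemma~\ref{lem:short}, together with \eqref{eq:size} and \eqref{eq:loss}, gives
\[
\OPT^{\len}_{2K}-\A(R^*)\ge\frac{bM}{16mK}-\frac3{M^2}=\Omega\Bigl(\frac1{Km^4}\Bigr).
\]
In particular, $\A(R^*)\le\OPT^{\len}_{2K}\le L^2\le9m^2$. Lemma~\ref{lem:simple} now gives $\rho^{\len}(K)\ge1+\Omega(K^{-1}m^{-6})$.
\end{proof}

\subsection{Routes with a Bounded Number of Traversals}

\begin{thm}\label{thm:tr}
There is an absolute constant $c>0$ such that, for all sufficiently large integers $k$,
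\[
1+\frac{c}{\sqrt k\,\log^5k}\le\rho^{\tr}(k)\le1+\frac{76}{\sqrt k}.
\]
The upper bound holds for every $k\ge2$.
\end{thm}
\begin{proof}
For $k<16$, the upper bound follows from \eqref{eq:WX}. For $k\ge16$, put $K=2\sqrt k+4\le3\sqrt k$ and $n=\lfloor k/3\rfloor\ge k/4$. Lemmas~\ref{lem:cut} and~\ref{lem:thin}, with $L^2\le2\OPT$, give
\[
\frac{\OPT^{\tr}_k}{\OPT}\le1+\frac{56}{K-4}+\frac{4K}{n}\le1+\frac{28}{\sqrt k}+\frac{48}{\sqrt k}.
\]

For the lower bound, take $M=\lceil4\sqrt k\rceil$ and $m=\lceil\log_2M\rceil+1$. Consider a route of $\G(M,m)$ with $n_e\le k$ for all $e$. We claim that $Y>10^{-9}T$.

If $T<M$, then $T<2^{m-1}$, and Lemma~\ref{lem:short} gives $Y\ge3M/4>3T/4$. If $T\ge M$, the link is traversed at most $k<M^2/10\le MT/10$ times, and the claim follows from Lemma~\ref{lem:link}.

By \eqref{eq:size} and \eqref{eq:loss}, for large $k$,
\[
\OPT^{\tr}_k-\A(R^*)\ge\frac{10^{-9}b}{2}-\frac3{M^2}=\Omega\Bigl(\frac1{Mm^3}\Bigr).
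\]
In particular, $\A(R^*)\le\OPT^{\tr}_k\le L^2\le9m^2$. Lemma~\ref{lem:simple} gives $\rho^{\tr}(k)\ge1+\Omega(M^{-1}m^{-5})$, as required.
\end{proof}

The two theorems can be read in terms of a target ratio $1+\varepsilon$. The quantity $T/L$ is the number of traversals per period of an average point. By Theorem~\ref{thm:len}, the least bound on it that suffices for all graphs is $\varepsilon^{-1+o(1)}$. By Theorem~\ref{thm:tr}, the least sufficient bound on $\max_en_e$ is $\varepsilon^{-2+o(1)}$. Up to logarithmic factors, the counters force a period of $1/\varepsilon$, and the gates force $1/\varepsilon$ uses of the link per time unit. The hard graphs have edges of very different lengths, and we have not optimized the constants or the powers of the logarithms.

\section{Conclusions and Future Research}\label{sec:end}

We have determined the exponents at which bounded periodic routes approach the optimal edge AoI in the worst case. Raising the limit of two traversals in \cite{WX} to $k$ gives the ratio $1+k^{-1/2+o(1)}$, and allowing a period of $KL$ gives $1+K^{-1+o(1)}$. No choice of routes within these restrictions can improve either exponent.

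Several questions remain. The logarithmic factors arise because the gadgets grow with the number of counters, and we do not know whether they can be removed. Our lower bounds do not address planar graphs or graphs with equal edge lengths. It would also be useful to find the corresponding exponents for several UAVs.

\appendix
\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

\begin{proof}
Fix a policy $\psi$ with finite AoI and put $H=(K-4)L$. Let $F(t)=\int_{\G}\Delta(x,t)\,dx$, and let $f_u(t)$ be the length of the set $\{x:\Delta(x,t)\ge u\}$. Then $F(t)=\int_0^\infty f_u(t)\,du$.

For $s\ge0$, take the part of $\psi$ in $[s,s+H]$ and extend it to whole edge traversals. This adds at most $L$ at each end. Append a walk from its last node to its first node that traverses every edge once or twice. Such a walk exists by Euler's theorem: double all edges outside a path between the two nodes. We obtain a route $R_s$ whose period lies between $H$ and $H+4L=KL$.

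Align $R_s$ with $\psi$ on $[s,s+H]$. Under $R_s$, every point is visited during $[s-4L,s]$. Consider time $s+u$, where $0\le u\le H$. A point visited since time $s$ has the same age under $R_s$ and $\psi$. Any other point has age at least $u$ under $\psi$ and at most $u+4L$ under $R_s$. So the total age under $R_s$ is at most $F(s+u)+4Lf_u(s+u)$.

The rest of the period lasts at most $4L$. During it, the total age starts at no more than $F(s+H)+4L^2$ and grows at rate at most $L$. Therefore
\[
H\cdot\OPT^{\len}_K\le H\A(R_s)\le\int_0^H\bigl(F(s+u)+4Lf_u(s+u)\bigr)du+4LF(s+H)+24L^3 .
\]
We average this inequality over $s\in[0,S]$. Since
\[
\int_0^S\!\int_0^Hf_u(s+u)\,du\,ds\le\int_0^{S+H}\!\int_0^\infty f_u(t)\,du\,dt=\int_0^{S+H}F(t)\,dt,
\]
we obtain
\[
H\cdot\OPT^{\len}_K\le\frac{H+8L}{S}\int_0^{S+H}F(t)\,dt+24L^3 .
\]
Take the lower limit as $S\to\infty$, and then the infimum over $\psi$. Using $L^2\le2\OPT$, we get $H\cdot\OPT^{\len}_K\le(H+56L)\OPT$, which is the claim.
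\end{proof}

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}

\begin{proof}
Divide the period into $n$ intervals of length $\theta=T/n$. At most $n$ traversals contain a division time in their interior. We keep these unchanged.

The traversals contained in any one interval form a walk, possibly empty. Reduce each positive edge multiplicity of this walk to 1 or 2, preserving its parity. The set of used edges and the parities of the degrees do not change. By Euler's theorem, the reduced multiset can be ordered as a walk with the same first and last nodes. Replace the original walk by this one, followed by a pause that makes up the time saved.

The resulting schedule $R'$ has period $T$ and traverses each edge at most $2n+n=3n$ times. If $R$ visits a point at time $\tau$, then $R'$ visits it during $[\tau-\theta,\tau+\theta]$. So its age under $R'$ at time $t+\theta$ is at most its age under $R$ at time $t$, plus $2\theta$. Integrating gives $\A(R')\le\A(R)+2L\theta$.

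By Lemma~\ref{lem:pause} and \eqref{eq:WX}, either the route obtained by deleting the pauses or a doubled route has AoI at most $\A(R')$. Both traverse every edge at most $3n$ times.
\end{proof}

\end{document}
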